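# ShearSort Without the Snake: Sorting in O(log\* w) Identical Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** ShearSort, the base case of Sitchinava and Weichert's bank conflict free GPU mergesort, sorts a $w\times w$ matrix by repeating one round $\Theta(\log w)$ times. The round sorts all rows and then all columns along the snake-like order of the cells. We ask how few rounds suffice if the snake is replaced by another fixed order and nothing else is changed. We prove that for every $w$ there is an order for which $42\log^* w+O(1)$ rounds sort every input. With precomputed address tables, these rounds incur no bank conflicts. The order is obtained by the probabilistic method, and the additive constant is very large.

## 1 Introduction

A GPU runs threads in groups of $w$, called *warps*, and divides its shared memory into $w$ *banks*. Threads of a warp that address the same bank in the same step cause a *bank conflict* and must wait for one another. Sitchinava and Weichert [16] sort $w^2$ keys with one warp and no conflicts by running ShearSort [15]. The core of their program is one short loop. Each thread sorts a row in its registers and then a column, and all iterations use the same addresses.

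### 1.1 Tours and rounds

Call a linear order of the cells of a $w\times w$ matrix a *tour*. A tour induces an order on every row and column. A *round* consists of a *row phase*, which sorts every row into its induced order, followed by a *column phase*, which does the same for the columns. The matrix is *sorted* when its keys are nondecreasing along the tour.

ShearSort repeats the round of the snake-like tour. The snake suits a mesh of processors, but a GPU has no need for it, since every tour has a conflict free layout (Section 2.1). This raises the question whether the $\log w$ rounds are caused by the loop or by the snake.

### 1.2 Effects of the tour on the number of rounds

Choosing between ascending and descending order cannot remove the logarithm.

**Proposition 1.** *Suppose that each phase of a fixed schedule sorts all rows or all columns, using at most $r\ge2$ different orders. If the schedule sorts every input into a fixed tour, it has at least $\log_r w$ phases.*

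*Proof.* Take one row of zeros in a matrix of ones. A row phase preserves the number of rows that contain zeros, and a column phase multiplies it by at most $r$. The symmetric statement holds for one column of zeros. The two inputs have the same sorted output. After $a$ column phases and $a'$ row phases, its $w$ zeros therefore lie in at most $r^a$ rows and $r^{a'}$ columns. ∎

A fast tour must thus give a column many different positions in the rows. This has a price. Informally, with $n$ positions per column, a round can spread the surplus of one column over about $n$ others. But it also makes $n$ rounding errors per column, which create a new imbalance of about $\sqrt n$. Trading the two effects replaces the imbalance by a fixed power of itself in each round. That suggests $\log\log w$ rounds, and we show that the true number is much smaller.

### 1.3 Past work on row and column sorting

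The closest work is by Kutyłowski and Wanka [10], who determined the exact number of rounds for the snake. On a square it is $\lceil\log w\rceil+1$, with the columns sorted first. We know of no earlier sublogarithmic bound for any tour.

Faster algorithms give up the fixed loop. Revsort, by Schnorr and Shamir [14], uses $O(\log\log w)$ phases with rotated rows and changes the row orders to finish. Marberg and Gafni [11] use sixteen phases of several kinds. Afshani and Sitchinava [1] sort $w^2$ keys without bank conflicts in optimal $O(w\log w)$ time, again with phases that differ from one another. Networks of large sorters with unrestricted layers are studied in [4].

Kutyłowski et al. [9] turn comparator networks into periodic ones, at the cost of a logarithmic factor and with more than two layers per period. Han et al. [6] study the choice of the output order, but count the steps of a mesh rather than rounds.

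### 1.4 Our contributions

**Theorem 1.** *For every $w$ there is a tour of the $w\times w$ matrix along which every input is sorted after $42\log^* w+O(1)$ rounds.*

In particular, a network with only two layers of $w$-input sorters sorts $w^2$ keys in $O(\log^* w)$ passes.

The proof views a round as numerical integration, in which each column samples the sorted list of all column counts to estimate their mean. With $n$ sample points, the relative error is about $1/n$ in general. For a smooth list it is exponentially small in a power of $n$. We build a tour that smooths its own input. It adds to each column an offset, or *dither*, whose amplitude is a linear measurement of the current state. This amplitude dominates the integration error while that error matters, and it vanishes when only the dither is left.

We borrow the idea of dither from quantization [5], and we use the fast convergence of the trapezoidal rule [17] and the van der Corput sequence [8].

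## 2 Algorithmic Framework

By the 0-1 principle [7], we only consider inputs of zeros and ones. The *dirty interval* extends along the tour from the first one to the last zero. No phase enlarges it. We assume that $w$ exceeds a large constant and use the snake otherwise.

For a bounded random variable $X$, define its *profile* $\theta(x)=\Pr[X>x]$ and its decreasing quantile function $q(u)=\inf\{x:\theta(x)\le u\}$. Thus $u<\theta(x)$ exactly when $x<q(u)$. We write
$$d(X,X')=\|\theta-\theta'\|_1=\|q-q'\|_1,\qquad \operatorname{dev}X=\mathbb E|X-\mathbb EX|.$$
Under any coupling, $d(X,X')\le\mathbb E|X-X'|$. We write $\mathbb E[Z;F]$ for $\mathbb E[Z\mathbf 1_F]$, and $\operatorname{TV}$ for the total variation of a function.

The *level* of a column is half its number of zeros. We summarize a matrix by the level $X$ of a uniformly random column.

### 2.1 Running any tour without bank conflicts

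The following uses edge coloring as in Nakano's offline permutation [13].

**Lemma 1.** *Every tour has a fixed layout in $w$ banks for which one warp, given precomputed address tables, performs a round with $O(w)$ conflict free memory steps and two register sorts of $w$ keys per thread.*

*Proof.* Form a bipartite multigraph with one edge per cell, joining the cell's rank in its row to its rank in its column. It is $w$-regular, so König's theorem gives a proper edge coloring with $w$ colors. Store each cell in the bank given by its color. In step $j$ of a load or store, every thread moves the $j$th cell of its row (or column) to or from register $j$. These cells lie in different banks. Each thread keeps its $2w$ addresses in its own bank. ∎

### 2.2 Designing tours from labels

Number the rows and columns $1,\dots,w$. For $0\le i\le w$, *unit* $i$ consists of the cells in rows $i$ and $i+1$ whose column has the parity of $i$. Cells of the nonexistent rows $0$ and $w+1$ are omitted. The units partition the matrix. The cells of a column in unit $2t$ or $2t+1$, whichever it meets, form its *domino* $t$.

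Give each domino a *label* in $(0,1)$. In each unit, list the columns by increasing label, and cut the list at the labels $1/3$ and $2/3$ into $L_1,L_2,L_3$. The tour visits the units in order. It traverses unit $i$ in six *blocks*:

| Block | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Row | $i$ | $i+1$ | $i+1$ | $i$ | $i$ | $i+1$ |
| Columns | $L_1$ reversed | $L_1$ | $L_2$ | $L_2$ reversed | $L_3$ reversed | $L_3$ |

Any two consecutive blocks of the tour either lie in one row or visit the same columns in opposite orders.

Let $\varepsilon=1/\lceil w^{1/4}\rceil$. The labels are *balanced* if their empirical distribution function in every unit is within $\varepsilon$ of the uniform one. Every block then has between $w/7$ and $w/5$ cells. Define the *position* of a cell as its rank in its row divided by $w$. With balanced labels, a domino whose label $U$ lies in the $j$th third of $(0,1)$ has positions within $O(\varepsilon)$ of
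$$u^-(U)=\frac U2\qquad\text{and}\qquad u^+(U)=\frac{j+1}3-\frac U2. \tag{1}$$
So the ends of a row are paired with interior positions. If they were paired with each other, as in the snake, high and low outliers would cancel in the measurement of Section 3.1.

A short dirty interval is cleaned up as in odd-even merge-split sorting [2].

**Lemma 2.** *If the labels are balanced and the dirty interval lies within $n$ consecutive blocks, then $4n+1$ more rounds sort the matrix.*

*Proof.* Let the boundaries of these blocks come after $P_0<\dots<P_n$ cells. Let $Z_i$ count the zeros among the first $P_i$ cells. Then $Z_0=P_0$, $Z_n$ is the total number of zeros, and sorting a row or column never decreases any $Z_i$.

Let boundary $i$ separate blocks $B$ and $B'$. In one of the two phases, $Z_i$ grows by at least the minimum of the number of ones in $B$ and the number of zeros in $B'$, counted at the start of that phase. If the blocks share a row, the row phase does this. Otherwise the row phase leaves the ones at the end of $B$ and the zeros at the start of $B'$. They then face each other in common columns, and the column phase does it. Hence each round gives
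$$Z_i^{\rm new}\ge\min\{Z_{i-1}+P_i-P_{i-1},\ Z_{i+1}\}\qquad(0<i<n).$$

Unrolling this $4n$ times bounds $Z_i$ from below by the value of some walk from $i$. The walk earns a block length for each step to the left and stops at $0$ or $n$. If it stops, its value is at least $\min(P_i,Z_n)$. If not, it makes at least $3n/2$ left steps, so its value is at least $P_0+3nw/14\ge P_i$. Thus $Z_i=\min(P_i,Z_n)$ for all $i$. At most one block remains unsorted, and the next row phase sorts it. ∎

## 3 DitherSort: Sorting Along a Self-Smoothing Tour

We first fix a small constant $p$, determined by Lemma 5, and then a large power of two $N_1$. The letters $C$ and $c$ denote positive constants that depend only on $p$.

### 3.1 Choosing the labels

*The dither.* Let $\gamma$ be the sum of a uniform variable on $[-1,1]$ and an independent variable $p\zeta/2$, where $\zeta$ has density proportional to $\exp(-1/(1-x^2))$ on $(-1,1)$. The density $f$ of $\gamma$ is even and unimodal. It equals $1/2$ for $|x|\le1-p/2$ and vanishes for $|x|\ge1+p/2$. The standard estimate for this bump function gives $\|f^{(k)}\|_\infty\le C^{k+1}(k!)^2$.

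*The measurement.* Split the label range into five *pieces* $I_k$ of lengths $\ell_k$. The maps (1) send each piece onto two *bands* of positions:

| $k$ | $I_k$ | Bands |
|---|---|---|
| 1 | $(0,2p)$ | $(0,p)$, $(\frac23-p,\frac23)$ |
| 2 | $(2p,\frac13)$ | $(p,\frac16)$, $(\frac12,\frac23-p)$ |
| 3 | $(\frac13,\frac23)$ | $(\frac16,\frac13)$, $(\frac23,\frac56)$ |
| 4 | $(\frac23,\frac23+2p)$ | $(\frac13,\frac13+p)$, $(1-p,1)$ |
| 5 | $(\frac23+2p,1)$ | $(\frac13+p,\frac12)$, $(\frac56,1-p)$ |

Let $M_k=M_k(X)$ be the mean of $q$ over the two bands of piece $k$. The bands partition $(0,1)$, so $\sum_k\ell_kM_k=\mathbb EX$. Define
$$\Lambda(X)=\sum_kc_kM_k(X),\qquad (c_1,\dots,c_5)=\tfrac p2\,(1,-\kappa,0,-1,\kappa),$$
where $\kappa$ is chosen to make $\Lambda(\gamma)=0$. For $X=\gamma$, both $M_1-M_4$ and $M_2-M_5$ equal $2/3+O(p)$. Hence $\kappa\in[1/2,2]$ and $|c_k|\le\ell_k/4$. Since $\sum_k c_k=0$ and $\gamma$ is symmetric,
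$$|\Lambda(X)|\le\operatorname{dev}X,\qquad \Lambda(\mu+b\gamma)=0\quad\text{for all real }\mu,b. \tag{2}$$

*The sample points.* Let $\sigma(z)=1/(1+e^{-z})$ and $\varphi(z)=\sigma(z+\frac12)-\sigma(z-\frac12)$. Then $\varphi$ is a probability density, and we call its distribution function $\Phi$. On the real line, $\varphi(z)=\Theta(e^{-|z|})$, $|\varphi'|\le\varphi$, and $\sum_{l\in\mathbb Z}\varphi(z+l)=1$. For $|\operatorname{Im}z|\le1$, the function is analytic and $|\varphi(z)|\le Ce^{-|\operatorname{Re}z|}$. Put
$$N_{i+1}=2^{\lceil N_i^{1/30}\rceil},\qquad\omega=\sum_{i\ge1}1/N_i .$$
Rotation by $\omega$ is nearly periodic with each of the periods $N_i$. This lets one tour serve all scales.

*The labels.* Let $\rho=\sqrt p$ and $J=\lceil1/p\rceil$. Each column independently draws three independent *parameters*:

- A dither $\gamma$.
- A uniform offset $y\in[0,1)$.
- An array of uniform shifts $s_{k,j}\in[0,1)$, for $k\le5$ and $j\le J$. With probability $1-\rho$, all shifts are independent. With probability $\rho$ the column is a *probe*: then $s_{k,1}=\dots=s_{k,J}$, independently for each $k$.

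Let $\pi_k=\ell_k+\gamma c_k\in[\ell_k/2,\,3\ell_k/2]$. Partition $[0,1)$ into intervals called *slots*, where slot $(k,j)$ has length $\pi_k/J$.

For $t=\sum_n t_n3^n$ written in base three, let $y_t=(y+\sum_nt_n3^{-n-1})\bmod 1$. Suppose that $y_t$ falls in slot $(k,j)$, at relative position $v\in(0,1)$. Let $z$ be the point of $s_{k,j}+t\omega+\mathbb Z$ with $\sigma(z-\frac12)\le v<\sigma(z+\frac12)$. Domino $t$ receives the label
$$U_t=\inf I_k+\ell_k\Phi(z).$$
Piece $k$ is chosen with probability $\mathbb E\pi_k=\ell_k$, and $z$ then has density $\varphi$. Each label is therefore uniform. The parameters are drawn once, when the tour is built.

### 3.2 The ideal round

Fix a scale $i$, and write $N=N_i$, $Q=N_{i+1}$ and $m=N^{1/30}$. Then $\omega=a/N+\alpha$ with $a$ odd and $0<\alpha\le2/Q$.

Let $\nu_{s,x}$ be the probability measure with mass $\varphi(z)/N$ at every point $z\in s+\alpha x+\frac1N\mathbb Z$. For a band $B$ of piece $k$, let $u_B(z)\in B$ be the position that (1) assigns to the label $\inf I_k+\ell_k\Phi(z)$. For $X$ with profile $\theta$ and mean $\mu$, set
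$$V_B(\theta,s)=x_0+\int\Big(\nu_{s,x}\{z:u_B(z)<\theta(x)\}-\mathbf 1[x<x_0]\Big)\,dx .$$
This does not depend on $x_0$. Averaging $\nu_{s,x}$ over $s$ gives the density $\varphi$, so the average of $V_B$ is the mean of $q$ over $B$.

Write the average of $V_B(\theta,s)$ over the two bands of piece $k$ as $M_k+e_k(s)$. We call the mean-zero functions $e_k$ the *errors of $X$*. With $\bar e_k=\frac1J\sum_je_k(s_{k,j})$, the ideal new level of a column is
$$V(\theta)=\sum_k\pi_k(M_k+\bar e_k)=\mu+A\gamma+Y, \tag{3}$$
where $A=\Lambda(X)+\sum_kc_k\bar e_k$ and $Y=\sum_k\ell_k\bar e_k$. Let $\mathcal RX$ denote $V(\theta)$ for random parameters. We call $\mathcal R$ the *ideal round*.

Averaged over the parameters, the positions are uniform on $(0,1)$. Therefore
$$\mathbb E|V(\theta)-V(\theta')|\le\|\theta-\theta'\|_1. \tag{4}$$
Thus $\mathcal R$ does not increase $d$. It preserves means and fixes constants, so it does not increase $\operatorname{dev}$ either.

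A variable $\mu+A\gamma+Y$ is *in dithered form* if $(A,Y)$ is bounded and independent of $\gamma$, and $\mathbb EY=0$. Its *amplitude*, *noise* and *roughness* are
$$b=\mathbb EA,\qquad R=|A-b|+|Y|,\qquad T=\mathbb E\big[R;\ R>|b|/10\big].$$
By (3), $\mathcal RX$ is in dithered form, with $b=\Lambda(X)$ and $R\le2\sup_{k,s}|e_k(s)|$.

**Lemma 3.** *The errors of every $X$ satisfy $|e_k(s)|\le\min\{C\operatorname{dev}X,\ 1/\alpha\}/N$.*

*Proof.* Fix a band $B$. Translating $X$ only shifts $s$, so let $x_0=\mu=0$. Put
$$H(\lambda)=\int\varphi(\lambda+\alpha x)\Big(\mathbf 1[u_B(\lambda+\alpha x)<\theta(x)]-\mathbf 1[x<0]\Big)\,dx. \tag{5}$$
The difference between $V_B$ and its mean is
$$\operatorname{Err}(H)=\frac1N\sum_{l\in\mathbb Z}H(s+l/N)-\int H,$$
and $|\operatorname{Err}(H)|\le\operatorname{TV}(H)/N$ for every integrable $H$.

For fixed $x$, the integrand in (5) is, up to sign and translation, $\varphi$ restricted to a half-line (possibly empty or the whole line). Its mass is at most $C\theta(x)$ for $x\ge0$ and at most $C(1-\theta(x))$ for $x<0$. Since $|\varphi'|\le\varphi$, its variation is at most twice its mass. Integrating over $x$ gives $\operatorname{TV}(H)\le C\operatorname{dev}X$.

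For the second bound, note that $\nu_{s,x}$ has period $1/(\alpha N)$ in $x$ and averages to $\varphi$ over a period. The sets $\{z:u_B(z)<\theta(x)\}$ shrink as $x$ grows. So the error in one period is at most its length times the $\varphi$-mass that the set loses during it. These losses sum to at most one. ∎

The next lemma connects the ideal round with the real one. Its proof is in Appendix A.

**Lemma 4.** *The parameters can be fixed so that the labels are balanced and the following holds at every scale. Suppose that after a column phase the levels $X$ lie in an interval of length $W\ge2$. Let $X'$ be the levels one round later, and put*
$$\Delta=(1+WQ^{-1/2})\,N\log^2W+Ww^{-1/4}.$$
*Then $d(X',\mathcal RX)\le C\Delta$, and the levels $X'$ lie in an interval of length $C(\operatorname{dev}X+\Delta)$.*

### 3.3 Six ideal rounds

Two facts drive the analysis. The roughness of an output is always detected by $\Lambda$, and it causes only much smaller errors. They are proved in Appendices B and C.

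**Lemma 5.** *If $p$ is a sufficiently small absolute constant, then $\Lambda(\mathcal RX)\ge pT/10$ for every $X$, where $T$ is the roughness of $\mathcal RX$ in the form (3).*

**Lemma 6.** *If $X$ is in dithered form and $\alpha|b|\le N^{-1/2}$, then its errors satisfy $|e_k(s)|\le(T+e^{-m}|b|)/m$.*

**Lemma 7.** *For every $X$, $\operatorname{dev}(\mathcal R^6X)\le Ce^{-m}\operatorname{dev}X$.*

*Proof.* Let $X_n=\mathcal R^nX$ have amplitude $b_n$, noise $R_n$ and roughness $T_n$. Put $\eta=e^{-m}\operatorname{dev}X$. By (2), $e^{-m}|b_n|\le\eta$.

*Rounds 1 and 2.* By Lemma 3, $X_1$ is within distance $C/(\alpha N)$ of $\mu+b_1\gamma$. The image of $\mu+b_1\gamma$ under $\mathcal R$ has amplitude zero by (2), and its noise is at most $2/(\alpha N)$. So $\operatorname{dev}X_2\le C/(\alpha N)$. It follows that $\alpha|b_n|\le C/N\le N^{-1/2}$ for all $n\ge3$, and Lemma 6 applies from here on.

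*Rounds 3 and 4.* Lemma 5 gives $b_4=\Lambda(X_3)\ge pT_3/10$. Lemma 6, applied to $X_3$, then gives
$$R_4\le2(T_3+\eta)/m\le b_4/20+\eta$$
for all values of the parameters. If $b_4<20\eta$, then $\operatorname{dev}X_4\le C\eta$ and we are done. Otherwise $R_4\le b_4/10$ always, which means that $T_4=0$.

*Rounds 5 and 6.* Lemma 6, applied to $X_4$, gives $R_5\le2\eta/m$. So $X_5$ is within distance $C\eta$ of $\mu+b_5\gamma$. The image of this variable has amplitude zero by (2), and its noise is at most $2\eta/m$ by Lemma 6. Hence $\operatorname{dev}X_6\le C\eta$. ∎

### 3.4 Counting the rounds

*Proof of Theorem 1.* Take the tour of Lemma 4 and run one round. Let $W$ be two plus the number of units that meet the dirty interval. Then $W\le2w$, $W$ never increases, and the levels lie in an interval of length $W$. Conversely, if the levels lie in an interval of length $r$ after a column phase, then $W\le2r+O(1)$.

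Fix a scale, and suppose that $W\le W_0=\min(Q^2,2w)$. By Lemma 4 and (4), the levels after six more rounds are within distance $C\Delta$ of $\mathcal R^6X$. By Lemma 7, their deviation is at most $C(e^{-m}W+\Delta)$. By the last claim of Lemma 4, a seventh round reduces $W$ to at most
$$C(e^{-m}W+\Delta)\le N^2/2+W\cdot W_0^{-1/6}.$$
Here we used $Q=2^{\lceil m\rceil}$, $\log W\le Cm$, and that $N$ and $w$ are large. Six repetitions, or 42 rounds, give $W\le N^2$.

Thus 42 rounds lead from $W\le N_{i+1}^2$ to $W\le N_i^2$. The numbers $a_i=N_i^{1/30}/60$ satisfy $a_{i+1}\ge2^{a_i}$, so $\log^*w+O(1)$ scales bring $W$ down to $N_1^2$. Lemma 2 finishes in $O(1)$ rounds. ∎

## 4 Conclusion

The logarithmic number of rounds in ShearSort is caused by the snake. Along a suitable tour, the same loop finishes in $O(\log^*w)$ iterations and still has no bank conflicts. The result is asymptotic and offers no speedup at $w=32$. We do not prove a matching lower bound. It remains open whether some tour needs only $O(1)$ rounds, and whether a simple explicit tour achieves our bound.

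## A Proof for Lemma 4

Let $\Omega\subset[0,\infty)$ be the shortest half-open interval with integer endpoints that contains all $x\ge0$ within distance 2 of a level. Its length is $O(W)$. Call a profile $\theta'$ *admissible* if it is 1 to the left of $\Omega$ and 0 to the right. Let $\theta'\oplus\eta$ be obtained by adding $\eta$ on $\Omega$ and clipping to $[0,1]$. For a column, define
$$S(\theta')=\frac12\sum_{t\ge0}\sum_{\pm}\mathbf 1[u^\pm(U_t)<\theta'(t)].$$

*Counts and integrals.* Let $\delta=Q^{-1/2}$. We claim that for all parameters and all admissible $\theta'$,
$$V(\theta'\oplus(-4\delta))-C\Delta\ \le\ S(\theta')\ \le\ V(\theta'\oplus4\delta)+C\Delta. \tag{6}$$

First note that any $3^n$ consecutive terms of a progression with difference $N$ cover all residues modulo $3^n$. Their points $y_t$ therefore hit each of $3^n$ equal arcs once. Splitting a run of $O(W)$ terms into powers of three shows that the number of its points in any interval is within $O(\log W)$ of the proportional share.

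Only $t\in\Omega$ matters in (6). Fix a slot $(k,j)$ and a band $B$ of piece $k$, and let $s=s_{k,j}$. We prove the upper bound for increasing $u_B$; the other cases are symmetric. The condition $u_B(z)<\theta'(x)$ reads $z<Z(x)$ for a nonincreasing $Z$ with values in $[-\infty,\infty]$. Put
$$\Xi(\beta,Z)=\sum_{z\in\beta+\mathbb Z,\ z<Z}\varphi(z).$$
This sum telescopes, so domino $t$ is counted exactly when $y_t$ lies in the initial fraction $\Xi(s+t\omega,Z(t))$ of the slot. Moreover,
$$\Xi(\beta,Z)\le\Xi(\beta',Z+2\delta)+2\delta\qquad\text{if }|\beta-\beta'|\le2\delta. \tag{7}$$

Cut $\Omega$ into $O(1+W\delta)$ stretches of at most $1/\delta$ integers, and split each stretch into residue classes modulo $N$. Consider a stretch starting at $t_0$. In each class, $s+t\omega$ is, modulo 1, within $2\delta$ of a constant $\beta=s+l/N+\alpha t_0$. Since $a$ is odd, each $l$ modulo $N$ belongs to exactly one class. By (7), we may replace the fraction by $\min\{1,\Xi(\beta,Z(t)+2\delta)+2\delta\}$.

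The function $t\mapsto\Xi(\beta,Z(t)+2\delta)$ is monotone. Raise its values below $1/W$ to $1/W$, and its values above $1-1/W$ to 1. It then takes only $O(\log W)$ values. Apply the counting estimate to each run on which it is constant. Then replace the sum of this monotone function over the class by $1/N$ times its integral over the stretch. The cost is $O(\log^2W)$ per class, plus $O(1)$ in total for the raised values.

Finally, sum over the classes and apply (7) again, using
$$\frac1N\sum_{l=0}^{N-1}\Xi(s+l/N+\alpha x,Z)=\nu_{s,x}\{z<Z\}.$$
The count for this slot and band is at most
$$\frac{\pi_k}J\int_\Omega\nu_{s,x}\{z<Z(x)+4\delta\}\,dx+C\Delta .$$
Since $u_B$ is 1-Lipschitz, summing over slots and bands proves (6).

*Fixing the parameters.* The empirical distribution function of $n$ independent samples is uniformly within $\varepsilon$ of the true one, except with probability $2e^{-2n\varepsilon^2}$ [12]. Apply this to the labels of each unit. Apply it also to the $w$ column values of $S(\theta')$, for every nonincreasing sequence $\theta'(0),\theta'(1),\dots$ of multiples of $\varepsilon$ in $[0,1]$ that vanishes from index $w$ on.

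There are at most $(w+1)^{1/\varepsilon}$ such sequences, and each failure probability is at most $e^{-c\sqrt w}$. So some choice of parameters satisfies all these conditions. It depends neither on the input nor on the scale.

*One real round.* The cell in row $r$ has rank $r-1$, $r$ or $r+1$ in its column. After a column phase, the fraction of zeros in a row that meets a domino with index $t$ therefore lies between $\theta(t+2)$ and $\theta(t-2)$. After the row phase, a cell is zero exactly when its position is at most this fraction.

On $\Omega$, round $\theta(x+2)-C\varepsilon$ down and $\theta(x-2)+C\varepsilon$ up to multiples of $\varepsilon$, and clip to $[0,1]$. This defines admissible profiles $\theta^-$ and $\theta^+$ with $\|\theta^\pm-\theta\|_1\le C\Delta$. By (1), the new level of every column lies between $S(\theta^-)-C$ and $S(\theta^+)+C$. The constant accounts for the missing cells at the ends of the column.

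By (4) and (6), the true laws of $S(\theta^\pm)$ are within distance $C\Delta$ of $\mathcal RX$. Their empirical laws differ from these by $O(\varepsilon W)$, because the values lie in an interval of length $O(W)$. The profile of $X'$ is thus sandwiched between two profiles within $C\Delta$ of that of $\mathcal RX$. This proves the first claim.

By (2), (3) and Lemma 3, every value of $V(\theta')$ differs from the mean belonging to $\theta'$ by at most $C$ times the corresponding deviation. For $\|\theta'-\theta\|_1\le C\Delta$, this gives $|V(\theta')-\mathbb EX|\le C(\operatorname{dev}X+\Delta)$. Together with (6), it proves the second claim. ∎

## B Proof for Lemma 5

In this appendix the constants do not depend on $p$. Translate so that $\mu=0$. Replace $(\gamma,A)$ by $(-\gamma,-A)$ if necessary, so that $b\ge0$. Then
$$X'=\mathcal RX=A\gamma+Y=b\gamma+\sum_k\pi_k\bar e_k .$$
Let $\Psi(y)=\min(y^2/b,|y|)$, read as $|y|$ if $b=0$, and let $D=\mathbb E\Psi(R)$. Since $T\le10D$, it suffices to prove $\Lambda(X')\ge pD$.

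Let $\operatorname{Top}(X)=\frac1p\int_0^pq$. This is the maximum of $\mathbb E[hX]/p$ over random weights $h\in[0,1]$ with $\mathbb Eh=p$. Let $x_0=1-2p$, so that $\Pr[\gamma>x_0]=p$. Since $\mathbb E[X'\mid\gamma]=b\gamma$, the weights $\mathbf 1[\pm\gamma>x_0]$ show that both terms of
$$G=\big(\operatorname{Top}(X')-\operatorname{Top}(b\gamma)\big)+\big(\operatorname{Top}(-X')-\operatorname{Top}(b\gamma)\big)$$
are nonnegative. We show that this gain in the tails outweighs all other changes in $\Lambda$.

*The middle moves little.* We claim that
$$d(X',b\gamma)\le CD,\qquad |q_{X'}(u)-q_{b\gamma}(u)|\le CD\quad\text{for }\tfrac14\le u\le\tfrac34. \tag{8}$$
For these $u$, Markov's inequality gives $|q_{X'}(u)|\le4\mathbb E|X'|$. This settles $b=0$, where $|X'|\le2R$. Otherwise scale so that $b=1$.

Subtract from $\Pr[A\gamma+Y\le x\mid A,Y]$ its first-order expansion
$$\Pr[\gamma\le x]-f(x)\big(Y+(A-1)x\big).$$
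Consider the remainder both in $L^1(\mathbb R)$ and uniformly on $|x|\le3/4$. For $R\le1/10$ it is $O(R^2)$ in both norms by Taylor's theorem, because $\|f'\|_1=1$ and $f'$ vanishes on $[-0.9,0.9]$. For $R>1/10$ it is $O(R)$ in both norms by the triangle inequality.

The linear term has mean zero. So the profiles of $X'$ and $\gamma$ differ by $O(D)$ in both norms. This gives the first bound in (8). It also gives the second when $D$ is below a small constant, since $f=1/2$ on $[-3/4,3/4]$. For larger $D$, use $|q_{X'}(u)|\le4\mathbb E|X'|\le C(1+D)$.

Apply the second bound in (8) to the two short interior bands, and the first bound to the bands of pieces 2 and 5. As $\Lambda(b\gamma)=0$, we obtain
$$\Lambda(X')\ge\frac p4\,(G-CD). \tag{9}$$

*Probes move the tails.* Fix $k$, and let $\xi=\ell_ke_k(s_{k,1})$. We claim that for every $L>0$,
$$128\,pG\ge\min\big\{\rho\,\mathbb E[\Psi(\xi);\,|\xi|\ge L],\ pL\big\}. \tag{10}$$
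Assume that the expectation is positive. By symmetry, assume that positive values of $\xi$ contribute at least half of it. Let $r=\min(\xi/(8b),1)$, read as 1 if $b=0$. Let $F$ be the event that the column is a probe, $\xi\ge L$, and $x_0-r<\gamma\le x_0$. Set
$$\lambda=\min\Big(1,\frac p{2\Pr F}\Big),\qquad\beta=\lambda\Pr F=\frac{\lambda\rho}2\,\mathbb E[r;\,\xi\ge L]\le\frac p2 .$$
The weight $h=\mathbf 1[\gamma>x_0+2\beta]+\lambda\mathbf 1_F$ lies in $[0,1]$ and has mean $p$.

Its first term contributes $p\operatorname{Top}(b\gamma)-b\beta(x_0+\beta)$ to $\mathbb E[hX']$. On $F$, condition on $\gamma$ and $\xi$. The other pieces have mean zero, so the conditional mean of $X'$ is at least $b\gamma+\xi/2\ge bx_0+3\xi/8$. Hence
$$pG\ge\tfrac3{16}\lambda\rho\,\mathbb E[r\xi;\,\xi\ge L]-b\beta^2\ge\tfrac18\lambda\rho\,\mathbb E[r\xi;\,\xi\ge L].$$
The last step uses the Cauchy–Schwarz inequality and $br\le\xi/8$. If $\lambda=1$, then (10) follows from $r\xi\ge\Psi(\xi)/8$. If $\lambda<1$, then $\beta=p/2$ and the right side is at least $pL/8$.

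*The tails win.* Take any $L>128G$. By (10), $\mathbb E[\Psi(\xi);|\xi|\ge L]\le128\,pG/\rho$.

Split each copy of $\xi$ into its parts on $|\xi|<L$ and on $|\xi|\ge L$, and center both. This splits the average $\ell_k\bar e_k$ in two. The small part has expected absolute value at most $(\rho+J^{-1/2})L$, because every column other than a probe averages $J$ independent copies.

For the large part, note that $\Psi(2y)\le4\Psi(y)$, and that $\Psi$ is within a factor 3 of the convex function $\sqrt{b^2+y^2}-b$. By Jensen's inequality, centering and averaging increase the expectation of $\Psi$ by at most a constant factor.

Since $R\le2\sum_k|\ell_k\bar e_k|$, we get
$$D\le C\big(pG/\rho+(\rho+J^{-1/2})L\big).$$
Letting $L$ decrease to $128G$ gives $D\le C\sqrt p\,G$. For sufficiently small $p$, inequality (9) now yields $\Lambda(X')\ge pD$. ∎

## C Proof for Lemma 6

If $b=0$, then $\operatorname{dev}X\le CT$ and Lemma 3 suffices. Otherwise translate, rescale and use the symmetry of $\gamma$ to arrange $\mu=0$, $b=1$ and $\alpha\le N^{-1/2}$. Put
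$$\tau=T+e^{-m},\qquad K=m^{13}.$$
Fix a band, write $u(z)=u_B(z)$, and let $H$ be as in (5). We prove $|\operatorname{Err}(H)|\le CmK^2\tau/N$. This is at most $\tau/m$, since $N=m^{30}$.

If $K^2\tau\ge1/3$, then $\operatorname{dev}X\le C(1+T)\le CK^2\tau$, and Lemma 3 suffices again. Otherwise define $L$ by $e^{-L}=K^2\tau$, so that $1<L\le m$.

Call $\min(u,1-u)$ the *depth* of $u$. For real $z$, the depth of $u(z)$ is at least $ce^{-|z|}$. For $|\operatorname{Im}z|\le1$, we have $|u'(z)|\le Ce^{-|\operatorname{Re}z|}$.

*A polynomial close to the profile.* Let $\theta_0$ be the profile of $X$ conditioned on $R\le1/10$. This event has probability at least $1-10T$, and on it $|X|<2$. The bounds on $f$ give $\|\theta_0^{(k+1)}\|_\infty\le C^{k+1}(k!)^2$. Also, $\Pr[\gamma>y]\le2f(y)$ for $y\ge-1/2$. Averaging this bound and its mirror image over $(A,Y)$ gives
$$-\theta_0'\ge c\min(\theta_0,1-\theta_0). \tag{11}$$

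Jackson's theorem [3] states that on a fixed interval, for $n\ge2k$, a function $g\in C^k$ is within $(C/n)^k\|g^{(k)}\|_\infty$ of a polynomial of degree below $n$. Apply it to $\theta_0'$ with $k=\lceil m\rceil$ and $n=\lfloor m^3\rfloor$, and integrate. We obtain a polynomial $P$ of degree at most $m^3$ with $|P-\theta_0|+|P'-\theta_0'|\le e^{-2m}$ on $[-3,3]$. On this interval,
$$|\theta-P|\le C\tau\qquad\text{and}\qquad\operatorname{TV}(\theta-P)\le C\tau. \tag{12}$$

*Inverting the polynomial.* Let $u$ have depth $d\ge e^{-m}$. By (11), the equation $P(x)=u$ has exactly one solution $x_u$ in $[-3,3]$. It satisfies $|x_u|\le2$ and $-P'(x_u)\ge cd$.

One of $|P|$ and $|1-P|$ is at most $2d$ on a unit interval with endpoint $x_u$. Markov's polynomial inequality [3] says that $\|g'\|_\infty\le2n^2\|g\|_\infty$ for degree $n$ on a unit interval. Hence $|P^{(k)}(x_u)|\le2d(2m^6)^k$ for $k\ge1$. By Taylor's formula, $|P'-P'(x_u)|\le|P'(x_u)|/2$ in the complex disc of radius $cm^{-12}$ about $x_u$.

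It follows that $P$ has an analytic inverse $\tilde q$ in the disc of radius $cdm^{-12}$ about $u$, with $|\tilde q'|\le C/d$. These local inverses agree on the real axis, and therefore wherever the discs overlap.

*An analytic model for $H$.* Consider complex $\lambda$ and $v$ with
$$|\operatorname{Re}\lambda|\le L+1,\qquad|\operatorname{Im}\lambda|\le1/K,\qquad|v|\le e^{-|\operatorname{Re}\lambda|}/K .$$
Let $x$ lie in the rectangle $|\operatorname{Re}x|\le3$, $|\operatorname{Im}x|\le1$, and put $z=\lambda+\alpha x$. Then $|\operatorname{Im}z|\le2/K$. So $u(z)-v$ is within $Cd/K$ of the real point $u(\operatorname{Re}z)$, where $d\ge cK^2\tau$ is the depth of that point.

Consequently the map $x\mapsto\tilde q(u(\lambda+\alpha x)-v)$ is defined on the rectangle and sends it to within $C/K$ of $[-2,2]$. Its derivative has modulus at most $C\alpha$. It is thus a contraction, and its fixed point $x(\lambda,v)$ is analytic in $(\lambda,v)$. Put
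$$h(\lambda,v)=\int_0^{x(\lambda,v)}\varphi(\lambda+\alpha x)\,dx .$$
Then $|h|\le Ce^{-|\operatorname{Re}\lambda|}$. For real $|\lambda|\le L$ and $|v|\le C\tau=Ce^{-L}/K^2$, Cauchy's estimates give
$$|\partial_vh|\le CK,\qquad|\partial_\lambda\partial_vh|\le CK^2. \tag{13}$$

*Comparing $H$ with the model.* Split (5) into $H_{\rm in}+H_{\rm out}$, according to whether $|x|\le3$. The estimate in Lemma 3 gives
$$\operatorname{TV}(H_{\rm out})\le C\,\mathbb E\big[|X|;\,R>1/10\big]\le CT.$$
For $|\lambda|\ge L-1$, both the size and the variation of $H_{\rm in}$ are at most $Ce^{-L}$.

Now let $\lambda\in[-L,L]$. The depths that occur are at least $cK^2\tau$, far above the bound $10T$ on $|\theta-\theta_0|$. The profile $\theta$ decreases at least $1-10T$ times as fast as $\theta_0$. By (11), $q$ is therefore locally $C/d$-Lipschitz at each such depth $d$, with values in $[-2,2]$.

Hence $x\mapsto q(u(\lambda+\alpha x))$ is a contraction of $[-3,3]$. Call its fixed point $x_\lambda$. On this interval, $u(\lambda+\alpha x)<\theta(x)$ holds exactly for $x<x_\lambda$. Put $u_\lambda=u(\lambda+\alpha x_\lambda)$ and
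$$v(\lambda)=u_\lambda-P(x_\lambda)=u_\lambda-P(q(u_\lambda)).$$
The map $\lambda\mapsto\lambda+\alpha x_\lambda$ inverts the increasing map $z\mapsto z-\alpha q(u(z))$, so $u_\lambda$ is monotone. As $\lambda$ varies, $v(\lambda)$ thus runs in order through values of $\theta-P$, with the jumps filled in. By (12), $|v|\le C\tau$ and $\operatorname{TV}(v)\le C\tau$.

By the definition of $v$, we have $x_\lambda=x(\lambda,v(\lambda))$, and so $H_{\rm in}(\lambda)=h(\lambda,v(\lambda))$. By (13), the size and the variation of $H_{\rm in}-h(\cdot,0)$ on $[-L,L]$ are at most $CK\tau+CLK^2\tau$.

Choose $a_\pm\in[-L,L]$ within $1/N$ of $\pm L$, each midway between two points of $s+\frac1N\mathbb Z$. Let $g$ equal $h(\cdot,0)$ on $[a_-,a_+]$ and zero elsewhere. We have shown that $\operatorname{TV}(H-g)\le CmK^2\tau$. Therefore
$$|\operatorname{Err}(H-g)|\le CmK^2\tau/N .$$

*The error of the model.* We finish with the classical contour argument for the trapezoidal rule [17]. Let $E(\lambda)=e^{2\pi iN(\lambda-s)}$. Let $\Gamma_+$ and $\Gamma_-$ run from $a_-$ to $a_+$ along the upper and lower halves of the boundary of the rectangle with heights $\pm1/K$. The residue theorem gives
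$$\operatorname{Err}(g)=\sum_\pm\int_{\Gamma_\pm}h(\lambda,0)\,\frac{E(\lambda)^{\pm1}}{1-E(\lambda)^{\pm1}}\,d\lambda .$$
On the vertical sides $E$ is negative, so on both paths the kernel has modulus at most $2e^{-2\pi N|\operatorname{Im}\lambda|}$. Hence
$$|\operatorname{Err}(g)|\le Ce^{-L}/N+Ce^{-2\pi N/K}\le CK^2\tau/N .$$
Adding the two error bounds completes the proof. ∎
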